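# Real versus Complex Product Features for Tensor Products: A Superpolynomial Gap and a Sharp Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest random features for a tensor product of $p$ vectors multiply together one random function of each factor. With linear functions, the worst-case second moment is $3^p$ over the reals, and complex-to-real sketches lower it to $2^p$. We determine how far this can be improved when the functions are arbitrary and a bias $\epsilon$ is allowed. For fixed small $\epsilon$, the optimal second moment is $\exp(\Theta(\sqrt p))$ for real features and $p^{(\pi/2)\log(1/\epsilon)+o(1)}$ for complex ones. Complex numbers thus make the difference between superpolynomial and polynomial growth. For both fields, we also give bounds that match up to a constant in the exponent for every bias from $0$ to $1/4$. The lower bounds are topological: an odd real function on the sphere must change sign, whereas an odd complex function only needs a vortex.

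## 1 INTRODUCTION

Random features approximate a kernel by an average of separable terms. For the inner product of two tensors $\otimes_{i=1}^p x_i$ and $\otimes_{i=1}^p y_i$, the standard feature is $\prod_i w_i^\top x_i$ with random weights $w_i$ (Kar and Karnick, 2012). Each factor is processed separately, and the results are combined by scalar multiplication.

The price is a second moment of $3^p$. Wacker, Ohana and Filippone (2023) reduce it to $2^p$ with complex weights, and their Complex-to-Real (CtR) sketches keep this rate with a real-valued output. Sharma et al. (2026) obtain the same rate for TensorSketch. To our knowledge, all constructions that avoid an exponential dependence on $p$ give up the product form.

This leaves two questions. Does the product form force an exponential cost? And is the advantage of complex numbers an artifact of linear projections, or does it survive when the features are optimized? We answer both by optimizing over all product features. The cost need not be exponential, and the advantage of complex numbers becomes a change in the type of growth.

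Our contributions are as follows. 1) In Section 3.1, we determine the optimal second moment for both fields, up to a constant in the exponent, for every order and every bias up to $1/4$. The upper bound uses $\mathcal O(1)$ Gaussian projections per factor. 2) In Section 3.2, we find the exact polynomial exponent for complex features. 3) In Section 3.3, we show that the gain cannot be obtained with positive semi-definite estimates, for which the bases $3$ and $2$ remain optimal.

## 2 PRELIMINARIES

**Notation.** Logarithms are natural unless a base is shown. We write $\mathbb S$ for the unit sphere of $\mathbb R^d$, $\mathbb F$ for $\mathbb R$ or $\mathbb C$, and $\operatorname{sgn}z=z/|z|$. Norms and inner products of functions refer to the uniform probability measure on $\mathbb S$, and $\|\cdot\|$ is the $L^2$-norm. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

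**Tensor product kernel.** Since norms can be stored separately, we take $x,y\in\mathbb S^p$ and set
$$\rho_i=x_i^\top y_i,\qquad v_i=1-\rho_i^2,\qquad k(x,y)=\prod_{i=1}^p\rho_i .$$
Note that $|k|\le\exp(-\frac12\sum_i v_i)$.

### 2.1 Product Features

A *product feature* over $\mathbb F$ is a random tuple of functions $\phi_i,\psi_i:\mathbb S\to\mathbb F$, with kernel estimate
$$Z(x,y)=\prod_{i=1}^p\phi_i(x_i)\overline{\psi_i(y_i)} .$$
We assume only joint measurability. The functions may be nonlinear, unbounded and dependent on each other.

The *bias* of the feature is $\sup_{x,y}|\mathbb E\operatorname{Re}Z-k|$, and its *second moment* is $\sup_{x,y}\mathbb E|Z|^2$. We study
$$M_{\mathbb F}(p,d,\epsilon)=\inf\{\text{second moment}:\ \text{bias}\le\epsilon\}.$$
If the second moment is $M$, averaging $D$ independent copies of $\operatorname{Re}Z$ gives mean squared error at most $\epsilon^2+M/D$. Stacking real and imaginary parts turns this average into a real inner product, as in a CtR sketch.

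A feature is *signed* if $Z=\xi\,\Phi(x)\overline{\Phi(y)}$, with $\Phi(x)=\prod_i\phi_i(x_i)$ and a random sign $\xi$. It is *positive* if $\xi=1$. CtR sketches are positive. For signed features, Cauchy–Schwarz shows that the worst case is $x=y$, where $Z$ is real. Their second moment is therefore the worst-case variance of $\operatorname{Re}Z$, up to an additive $(1+\epsilon)^2$.

### 2.2 Phases of Gaussian Projections

Let $w$ be a standard Gaussian vector in $\mathbb F^d$. For unit vectors with inner product $\rho$, the feature $\operatorname{sgn}(w^\top\cdot)$ has kernel
$$h(\rho)=\frac2\pi\arcsin\rho\quad(\mathbb R),\qquad h(\rho)=\sum_{j\ge0}\frac{\pi}{4(j+1)}\Big(\frac{(2j-1)!!}{(2j)!!}\Big)^2\rho^{2j+1}\quad(\mathbb C).$$
Both functions have non-negative Taylor coefficients that sum to one, so $|h(\rho)|\le|\rho|$. The complex coefficients are $1/(4j^2)+\mathcal O(j^{-3})$. With $v=1-\rho^2$, this gives
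$$1-|h|\le\sqrt v\quad(\mathbb R),\qquad 1-|h|=\tfrac v4\log\tfrac1v+\mathcal O(v)\quad(\mathbb C).\tag{1}$$

We use the inverse series of Krivine (1979) and Haagerup (1987), in the form given by Friedland et al. (2017). On $[-1,1]$,
$$\rho=\sum_{m\text{ odd}}b_m\,h(\rho)^m.\tag{2}$$
Over $\mathbb R$, this is the series of $\sin(\pi h/2)$. Over $\mathbb C$, Haagerup proved that $b_1=4/\pi$ and $b_m\le0$ for $m\ge3$. Since $h^{-1}$ is increasing, it follows that $\sum_{m\ge3}m|b_m|\le4/\pi$.

Thus $\sum_m m|b_m|<\infty$ for both fields. Let $b_m^\pm$ be the positive and negative parts of $b_m$, and put $a=\sum_m b_m^-$. Then $\sum_m b_m^+=1+a$ and $0<a<1$. Algorithm 1 mixes the two parts in varying proportions and extrapolates.

> **Algorithm 1: Extrapolated Phase Feature**
>
> **Input:** order $p$ and parameter $N\in\mathbb N$.
>
> 1. Let $Q(u)$ be the Taylor polynomial of degree $12N$ of $(1-u)^{-N\log(1+a)}$. Write $Q(1-u)=\sum_n c_nu^n$ and $A=\sum_n|c_n|$.
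> 2. Draw $n$ with probability $|c_n|/A$.
> 3. Independently for each $i$, draw $m_i$ from the distribution $b^+/(1+a)$ with probability $e^{-n/N}$, and from $b^-/a$ otherwise.
> 4. Set $\phi_i(x_i)=\prod_{j=1}^{m_i}\operatorname{sgn}(w_{ij}^\top x_i)$, with independent standard Gaussian $w_{ij}\in\mathbb F^d$.
>
> **Return:** $\Phi(x)=\sqrt A\prod_i\phi_i(x_i)$ and $\xi=\operatorname{sgn}c_n$.

## 3 ANALYSIS OF PRODUCT FEATURES

A small change to the CtR sketch already lowers its base. Keep $\psi_i(y_i)=w_i^\top y_i$ and use $\phi_i(x_i)=\operatorname{sgn}(w_i^\top x_i)/\mathbb E|w_i^\top x_i|$. This feature is unbiased. Its second moment is $(4/\pi)^p$ over $\mathbb C$ and $(\pi/2)^p$ over $\mathbb R$. For $p=7$, the complex worst case drops from $128$ to about $5.4$. We now determine how much further one can go.

### 3.1 Matching Bounds for Real and Complex Features

**Theorem 3.1 (Optimal Second Moment).** *Let $p\ge1$, $d\ge3$, $0\le\epsilon\le1/4$ and $\ell=\min\{p,\log(1/\epsilon)\}$. Define*
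$$\Lambda_{\mathbb R}=\sqrt{p\ell},\qquad\Lambda_{\mathbb C}=\ell\log(ep/\ell).$$
*Then*
$$\tfrac14\exp(c\Lambda_{\mathbb F})\le M_{\mathbb F}(p,d,\epsilon)\le\exp(C\Lambda_{\mathbb F}).$$
*The upper bound is achieved by a signed feature of constant modulus that is evaluated in expected time $\mathcal O(pd)$.*

**Proof.** Appendix A. ∎

Unbiased product features therefore have exponential second moment over both fields. At constant bias, the fields separate.

The reason is the following. The kernel is odd in each factor, and it stays of order one when every pair $x_i,y_i$ is at an angle $p^{-1/2}$. A good feature must therefore have odd factors that hardly change at this scale.

An odd real function changes sign along a hypersurface. A random pair crosses it with probability of order $p^{-1/2}$, so the losses of all factors add up to $\sqrt p$. The phase of an odd complex function can be continuous outside a set of codimension two, around which it winds. Such a vortex costs only $(\log p)/p$ per factor.

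### 3.2 The Sharp Exponent for Complex Features

**Theorem 3.2 (Sharp Exponent).** *Fix $0<\epsilon<1$ and let $L=\log(1/\epsilon)$. As $p\to\infty$,*
$$\sup_d M_{\mathbb C}(p,d,\epsilon)=p^{\frac\pi2L+o(1)}.$$
*The upper bound is achieved by signed features. For each fixed even $d\ge4$,*
$$M_{\mathbb C}(p,d,\epsilon)\ge p^{\frac\pi2\frac{d-2}{d-1}L-o(1)}.$$

**Proof.** Appendix B. ∎

By (1), a product of $p$ Gaussian phases has mean about $p^{-L/2}$ when all $\rho_i$ are equal and $k=\epsilon$. Amplifying this signal accounts for a second moment of $p^L$. The amplification must also avoid overshooting on closer pairs. This is an extremal problem for analytic functions on a slit half-plane, and it produces the factor $\pi/2$.

In line with the topological explanation, a larger number system removes the obstruction. With quaternion-valued factors, the second moment at any fixed positive bias can be bounded independently of $p$ (Appendix B.2).

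### 3.3 The Role of the Signs

**Proposition 3.3 (Positive Features).** *Let $d\ge3$ and $\epsilon\le1/4$. Every positive product feature with bias at most $\epsilon$ has second moment at least*
$$(1-\epsilon)^2\big(\beta_{\mathbb F}\,e^{-C\sqrt\epsilon}\big)^p,\qquad \beta_{\mathbb R}=\frac{3d}{d+2},\quad\beta_{\mathbb C}=\frac{2d}{d+2}.$$

**Proof.** Appendix C. ∎

For large $d$ and small $\epsilon$, the base of the CtR sketch is thus optimal among positive features, linear or not. Polynomial growth needs three things at once: complex values, some bias, and indefinite estimates.

## 4 RELATED WORK

**Linear product sketches** go back to Kar and Karnick (2012) and Pham and Pagh (2013). Their complex versions are due to Wacker et al. (2023, 2024) and Sharma et al. (2026). Wacker et al. prove variance lower bounds for weights with i.i.d. entries, and Ahle et al. (2020) prove a lower bound for Rademacher sketches. Meyer et al. (2025) give exponential lower bounds for well-conditioned rank-one linear measurements. These results concern linear maps and do not cover the class studied here.

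**Hierarchical and tensor train sketches** (Ahle et al., 2020; Cazeaux et al., 2026) depend polynomially on both $p$ and $1/\epsilon$. They mix coordinates between multiplications. Theorem 3.1 shows that the second moment of a product feature cannot have such a dependence.

**Rounding schemes** for Grothendieck's inequality supply (2). The estimator that pairs a sign with an unquantized projection is known for one real inner product (Li, 2019; Zandieh et al., 2025). Signed random features were used for indefinite kernels by Liu et al. (2021). Algorithm 1 resembles zero-noise extrapolation (Temme et al., 2017).

**Our lower bounds** use three existing ideas. The real test is the odd-cycle game (Cleve et al., 2004). The logarithmic cost of a vortex is classical in Ginzburg–Landau theory (Bethuel et al., 1994), and Theorem 3.2 uses the sharp form of Canevari et al. (2023). Limiting extrapolation by complex analysis is a technique from population recovery (De et al., 2017; Polyanskiy et al., 2017).

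## 5 CONCLUSION

The step from $3^p$ to $2^p$ is one instance of a much larger gap. At a fixed small bias, the best real product features have second moment $\exp(\Theta(\sqrt p))$, while the best complex ones have $p^{(\pi/2)\log(1/\epsilon)+o(1)}$.

These results describe the limits of the product form, and we have not optimized the constants in Theorem 3.1. The constructions are nonlinear, so they need the input in factored form. They apply to the polynomial kernel, but the lower bounds use distinct factors. The lower bounds also concern the second moment of a single feature, so they do not exclude cancellation between dependent features. The sharp constant in the real exponent remains open.

## STRUCTURE OF THE APPENDIX

- Appendix A proves Theorem 3.1.
- Appendix B proves Theorem 3.2 and the statement on quaternions.
- Appendix C proves Proposition 3.3.

All lower bounds use two reductions. First, we conjugate all functions simultaneously with probability $1/2$, which makes $\mathbb EZ$ real. Second, we fix a Borel set containing one point of each antipodal pair. We replace each $\phi_i$ and $\psi_i$ by the odd extension of its restriction to that set.

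Since $k$ is odd in each argument, neither step increases the bias or the second moment. Both preserve positivity. We therefore assume that **all factors are odd and $|\mathbb EZ-k|\le\epsilon$.**

## A PROOF OF THEOREM 3.1

### A.1 Upper Bound

Suppose first that $\epsilon<e^{-p}$, so that $\Lambda_{\mathbb F}=p$. Draw the $m_i$ independently from $|b|/(1+2a)$, and build $\phi_i$ as in Algorithm 1. Take $A=(1+2a)^p$ and $\xi=\prod_i\operatorname{sgn}b_{m_i}$. By (2), this feature is unbiased, and its second moment is $(1+2a)^{2p}$.

For $\epsilon\ge e^{-p}$, we use Algorithm 1. In both cases the time bound follows from $\sum_m m|b_m|<\infty$.

**The mean.** If some $\rho_i$ is zero, then $\mathbb EZ=k=0$. Otherwise, define
$$q_+=\frac1{1+a}\sum_m b_m^+h^m,\qquad q_-=\frac1a\sum_m b_m^-h^m,\qquad\tau_i=1-\frac{q_-(\rho_i)}{q_+(\rho_i)}.$$
Both $q_\pm$ have the sign of $\rho$. We have $\rho=(1+a)q_+-aq_-$ and $|q_+|\le|h|\le|\rho|$, so $|q_-|\le|q_+|$. Hence
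$$\rho_i=q_+(\rho_i)(1+a\tau_i),\qquad0\le\tau_i\le1-|q_-(\rho_i)|\le C(1-|h(\rho_i)|).\tag{3}$$

Let $J$ be a sum of independent Bernoulli variables with means $\tau_i$. Then
$$\mathbb EZ=\sum_n c_n\prod_i q_+(\rho_i)\big(1-\tau_i+\tau_ie^{-n/N}\big)=\prod_i q_+(\rho_i)\cdot\mathbb E\,Q(1-e^{-J/N}).$$
The polynomial $Q$ truncates a series with non-negative coefficients. Therefore
$$Q(1-e^{-j/N})=(1+a)^j\theta_j\quad\text{with }0\le\theta_j\le1.$$
For $j\le N$, the argument of $Q$ is below $0.8^2$. The omitted tail is then at most $0.8^{12N}5^N\le e^{-N}$, and so $\theta_j\ge1-e^{-N}$.

Tilting by $(1+a)^J$ and using (3), we obtain
$$\mathbb EZ=k\cdot\mathbb E\,\theta_{J'},$$
where $J'$ is a sum of independent Bernoulli variables with means $(1+a)\tau_i/(1+a\tau_i)\le2\tau_i$.

**The bias.** If $|k|\le\epsilon$, the last identity gives an error of at most $\epsilon$. Otherwise $\sum_iv_i\le2\ell$.

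Let $\omega(v)=\sqrt v$ over $\mathbb R$ and $\omega(v)=v\log(e/v)$ over $\mathbb C$. Both are concave and increasing on $[0,1]$. By (1), (3) and Jensen's inequality,
$$\sum_i\tau_i\le Cp\,\omega(\ell/p)=C\Lambda_{\mathbb F}.$$
Markov's inequality for $e^{J'}$ gives $\Pr\{J'>N\}\le\exp(-N+4\sum_i\tau_i)$. The error is therefore at most $2\exp(-N+4C\Lambda_{\mathbb F})$. Since $\log(1/\epsilon)=\ell\le\Lambda_{\mathbb F}$, some $N=\mathcal O(\Lambda_{\mathbb F})$ makes this at most $\epsilon$.

**The second moment.** We have $|Z|=A\le Q(2)\le4^{12N}Q(1/2)\le4^{12N}2^N$. ∎

### A.2 Energy of Odd Functions on a Lattice

Let $n\ge8$ be a power of two. Over $\mathbb R$, we map the cycle $\mathbb Z_{2n}$ to $\mathbb S$ by $X_j=(\cos\frac{\pi j}n,\sin\frac{\pi j}n)$. Over $\mathbb C$, we map the torus grid $\mathbb Z_{2n}^2$ to $\mathbb S$ by
$$X_{j,l}=\Big(\cos\frac{\pi j}n,\ \sin\frac{\pi j}n\cos\frac{\pi l}n,\ \sin\frac{\pi j}n\sin\frac{\pi l}n\Big).$$
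The remaining coordinates are zero. In both cases, neighbors have inner product at least $\cos(\pi/n)$.

**Lemma A.1 (Lattice Energy).** *Let $g:\mathbb S\to\mathbb F$ be odd with $|g|=1$. Let $\mathcal E$ be the sum of $|g(X_u)-g(X_{u'})|^2$ over all edges $uu'$. Then $\mathcal E\ge8$ over $\mathbb R$, and $\mathcal E\ge\frac12\log_2(2n)$ over $\mathbb C$.*

**Proof.** Over $\mathbb R$, the function changes sign at least twice around the cycle.

Over $\mathbb C$, a small odd perturbation lets us assume that no two neighbors have opposite values. Give each oriented edge the angle
$$\vartheta=\arg\big(g(X_{u'})/g(X_u)\big)\in(-\pi,\pi).$$
Around any closed path, the angles sum to a multiple of $2\pi$. Let $2\pi W_l$ be their sum along row $l$.

Since $X_{j+n,l}=-X_{j,l}$, the two halves of a row contribute the same odd multiple of $\pi$. So $W_l$ is odd. Since $X_{-j,l+n}=X_{j,l}$, we also have $W_{l+n}=-W_l$. Hence $W_{l+n}\ne W_l$.

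Fix $r\in\{1,2,4,\dots,n\}$ and $s\in\{0,\dots,r-1\}$. Tile the strip between rows $s$ and $s+n$ by $r\times r$ squares with corners in $(s,s)+r\mathbb Z^2$. The sums around these squares add up to $2\pi(W_s-W_{s+n})\neq0$. So one square has $\sum|\vartheta|\ge2\pi$ on its $4r$ boundary edges. The edges with $|\vartheta|\le\pi/(4r)$ contribute at most $\pi$ to this sum.

Different values of $s$ use disjoint sets of edges. Therefore
$$\sum_{\text{edges}}|\vartheta|\,\mathbf 1\{|\vartheta|>\pi/(4r)\}\ge\pi r.$$
Divide by $r$ and sum over the $\log_2(2n)$ values of $r$. For each edge, the relevant values of $1/r$ sum to at most $8|\vartheta|/\pi$. This yields $\sum\vartheta^2\ge\frac{\pi^2}8\log_2(2n)$. The claim follows from $|e^{\mathrm i\vartheta}-1|\ge2|\vartheta|/\pi$. ∎

### A.3 Lower Bound

Choose a vertex $u$ uniformly. Choose a step $e$ uniformly from $\{0,1\}$ over $\mathbb R$, or from $\{(0,0),(1,0),(0,1)\}$ over $\mathbb C$. Let $\mathcal P$ be the law of the pair $(X,Y)=(X_u,X_{u+e})$, and put
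$$\delta_n=\frac1{4n}\quad(\mathbb R),\qquad\delta_n=\frac{\log_2(2n)}{384n^2}\quad(\mathbb C).$$

**One factor.** For odd $\phi,\psi$, let $W=\phi(X)\overline{\psi(Y)}$. We claim that
$$\mathbb E_{\mathcal P}|W|^2\ge(1+\delta_n)|\mathbb E_{\mathcal P}W|^2.\tag{4}$$
We may rescale $\phi$ so that $\mathbb E_{\mathcal P}W=1$. Let $f=\operatorname{sgn}\phi$ and $g=\operatorname{sgn}\psi$, with values $\pm1$ chosen oddly at the zeros. Then
$$|f(X)-g(Y)|\le2|W-1|.$$
For $W\ne0$ this is $|\operatorname{sgn}W-1|\le2|W-1|$, and for $W=0$ it is trivial. For each edge,
$$|g(X_u)-g(X_{u+e})|^2\le2|f(X_u)-g(X_u)|^2+2|f(X_u)-g(X_{u+e})|^2.$$
Summing over edges shows that $\mathbb E_{\mathcal P}|f(X)-g(Y)|^2$ is at least $\mathcal E/(8n)$ over $\mathbb R$, and at least $\mathcal E/(48n^2)$ over $\mathbb C$. Lemma A.1 now gives $\mathbb E_{\mathcal P}|W-1|^2\ge\delta_n$, which is (4).

**All factors.** Fix $n_0\ge8$ such that $n^2\delta_n\ge8\pi^2$ for all $n\ge n_0$. Let $n$ be the least power of two with $n\ge n_0\sqrt{p/\ell}$. Draw the pairs $(x_i,y_i)$ independently from $\mathcal P$. Then
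$$k\ge\cos^p(\pi/n)\ge e^{-\pi^2p/n^2}\ge e^{-\ell/2}\ge2\epsilon,$$
and so $\mathbb EZ\ge\frac12e^{-\pi^2p/n^2}$.

For each realization of the feature, both sides of (4) factor over $i$. Average over realizations and apply Jensen's inequality. The second moment is at least
$$\tfrac14(1+\delta_n)^pe^{-2\pi^2p/n^2}\ge\tfrac14e^{p\delta_n/4}.$$
Our choice of $n$ gives $p\delta_n\ge c\Lambda_{\mathbb F}$. ∎

## B PROOF OF THEOREM 3.2

Here $\mathbb F=\mathbb C$. A *phase kernel* is a function $q$ with $q(x^\top y)=\mathbb E\,\phi(x)\overline{\phi(y)}$ for some random $\phi$ of modulus one. Products and averages of phase kernels are phase kernels.

A *mixture* is a function $\int\prod_iq_s(\rho_i)\,dm(s)$, where each $q_s$ is a phase kernel and $m$ is a finite signed measure. Its *weight* is the total variation of $m$. By sampling $s$ from the normalized measure $|m|$, we see that a mixture is the mean of a signed feature with $|Z|$ equal to the weight. The product of two mixtures is a mixture, and the weights multiply.

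### B.1 Two Approximation Lemmas

**Lemma B.1 (Plateau).** *As $\lambda\to\infty$, there are real functions $m$ with $\int|m|\le e^{(\pi/2+o(1))\lambda}$ such that*
$$F(T)=\int_{\mathbb R}e^{-T\cosh u}\,m(u)\,du$$
*satisfies $F=1+o(1)$ uniformly on $[0,\lambda]$, and $|F|\le1+o(1)$ uniformly on $[0,\infty)$.*

**Proof.** Put $B=\lambda+\sqrt\lambda$ and $\sigma=\lambda^{2/5}$. Define
$$\chi(u)=\frac{\sin Bu}{\pi u}e^{-\sigma^2u^2/2},\qquad F(T)=\int_{\mathbb R}e^{-\mathrm iT\sinh u}\chi(u)\,du.$$
The function $F$ is real because $\chi$ is real and even on $\mathbb R$.

For $T\ge0$, the factor $e^{-\mathrm iT\sinh u}$ has modulus at most one on the strip $-\pi/2\le\operatorname{Im}u\le0$. We can therefore move the contour to the lower edge, as in the classical integrals for Bessel functions of imaginary order. This gives the stated form with $m(u)=\operatorname{Re}\chi(u-\mathrm i\pi/2)$, and
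$$\int|m|\le C\exp(\pi B/2+\pi^2\sigma^2/8)=e^{(\pi/2+o(1))\lambda}.$$

For $T>2\lambda$, we get $|F(T)|\le e^{-2\lambda}\int|m|=o(1)$. For $T\le2\lambda$, replacing $\sinh u$ by $u$ changes $F(T)$ by at most
$$CT\int u^2e^{|u|-\sigma^2u^2/2}\,du=\mathcal O(\lambda\sigma^{-3})=o(1).$$
The resulting integral equals $\Pr\{|T+\sigma g|\le B\}$ for a standard real Gaussian $g$. This lies in $[0,1]$ and tends to one uniformly for $T\le\lambda$. ∎

Let $\mathcal M$ be the space of finite positive measures on $[0,1]$ with the weak topology. It is locally compact, and each set $\{|\nu|\le R\}$ is compact, where $|\nu|$ is the total mass. To a pair of inputs we associate
$$\nu=\sum_i v_i\,\delta_{v_i}\in\mathcal M,$$
where $\delta_v$ is the point mass at $v$.

**Lemma B.2 (Even Corrections).** *Let $G:\mathcal M\to\mathbb R$ be continuous with compact support, and let $\epsilon_2>0$. Some mixture is uniformly within $\epsilon_2$ of $G(\nu)$ and has weight bounded independently of $p$ and $d$.*

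**Proof.** Let $\Gamma$ be a $d\times d$ matrix of independent standard real Gaussians. The feature $\exp(\mathrm i\sqrt\sigma\,x^\top\Gamma x)$ has kernel $e^{-\sigma v}$. A product of a Poisson number of independent copies has kernel $\exp(-s(1-e^{-\sigma v}))$. So for $s,\sigma>0$, the function
$$\nu\mapsto\exp\Big(-s\int\frac{1-e^{-\sigma v}}v\,d\nu(v)\Big)$$
is a mixture of weight one, as is every finite product of such functions.

These functions are continuous and positive, and they vanish at infinity. They separate points, because the $\sigma$-derivative of the integral is the Laplace transform of $\nu$. By the Stone–Weierstrass theorem, the algebra they generate is dense in $C_0(\mathcal M)$. The approximation does not involve $p$ or $d$. ∎

### B.2 Upper Bound

Choose $\epsilon_1,\epsilon_2>0$ with $\epsilon_1+\epsilon_2<\epsilon$, and let $L_1=\log(1/\epsilon_1)$. Let $\zeta:[0,\infty)\to[0,1]$ be continuous with compact support and equal to one on $[0,2L_1]$. Write
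$$h_i=h(\rho_i),\qquad T=\frac12\sum_i(1-h_i^2),\qquad H=e^T\prod_ih_i.$$
Then $|H|\le1$, since $te^{(1-t^2)/2}\le1$ on $[0,1]$. If $|\nu|\le2L_1$, then (1) and Jensen's inequality give
$$T\le\lambda:=\tfrac12L_1\log p+C(1+L_1).$$

For $s\ge0$, the function $h\,e^{-s(1-h^2)/2}$ is a phase kernel, because it is a Poisson average of odd powers of $h$. Take $s=\cosh u-1$ and integrate against the function $m$ of Lemma B.1. This shows that $H\cdot F(T)$ is a mixture of weight at most $p^{\pi L_1/4+o(1)}$.

It remains to turn $H$ into $k$. The ratio
$$r(v)=\frac{\rho}{h(\rho)\,e^{(1-h(\rho)^2)/2}}$$
is a positive continuous function of $v=1-\rho^2\in[0,1]$. By (1), $\log r(v)=-v/2+\mathcal O(v^2\log^2(1/v))$ as $v\to0$. So $v^{-1}\log r(v)$ is continuous on $[0,1]$. The function
$$G(\nu)=\zeta(|\nu|)\exp\int v^{-1}\log r(v)\,d\nu(v)$$
therefore meets the assumptions of Lemma B.2, and $H\,G(\nu)=\zeta(|\nu|)\,k$.

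Let $\widetilde G$ be the mixture from that lemma. Then $H\,F(T)\,\widetilde G$ is a mixture of weight at most $p^{\pi L_1/4+o(1)}$. It is within $\epsilon_2+o(1)$ of $\zeta(|\nu|)F(T)k$. There are two cases.

- If $|\nu|\le2L_1$, then $\zeta F=1+o(1)$.
- If $|\nu|>2L_1$, then $|k|\le\epsilon_1$. The proof of Lemma B.1 shows that $F$ is within $o(1)$ of $[0,1]$, so $|1-\zeta F|\le1+o(1)$.

The bias is thus at most $\epsilon_1+\epsilon_2+o(1)$, which is below $\epsilon$ for large $p$. The second moment is at most $p^{\pi L_1/2+o(1)}$, uniformly in $d$. Letting $\epsilon_1\uparrow\epsilon$ proves the upper bound. ∎

**Quaternions.** Normalize a four-dimensional Gaussian projection and view it as a unit quaternion. Its kernel is real, since exchanging the inputs conjugates the kernel without changing the joint law. It equals $h_4(\rho)=\frac{9\pi}{32}\rho\,{}_2F_1(\frac12,\frac12;3;\rho^2)$ (Briët et al., 2014), which is continuously differentiable on $[-1,1]$.

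So Lemma B.2 applies to the function $G$ built from $r=\rho/h_4$. Multiply each quaternion on the right by the corresponding complex phase from that lemma. Taking expectations in $\Phi(x)\overline{\Phi(y)}$ from the innermost factor outward gives the mean $\widetilde G\prod_ih_4(\rho_i)$. This is within $\epsilon_1+\epsilon_2$ of $k$, and the weight does not depend on $p$.

### B.3 The Sharp Loss of One Factor

Fix an even $d\ge4$. We use the following result.

**Theorem B.3 (Canevari et al., 2023, Theorem C(i)).** *Let $E$ be a Hermitian line bundle with a smooth metric connection $\nabla$ over a closed, connected, oriented Riemannian manifold of dimension at least three. Let $V$ be the least mass of an integer rectifiable cycle homologous to the zero set of a transverse section. Then any $W^{1,2}$ sections $U_\eta$, along any sequence $\eta\to0$, satisfy*
$$\liminf\frac1{\log(1/\eta)}\int\Big(\frac12|\nabla U_\eta|^2+\frac{(1-|U_\eta|^2)^2}{4\eta^2}\Big)\,d\mathrm{vol}\ge\pi V.$$

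Odd complex functions on $\mathbb S$ are the sections of a flat line bundle over $\mathbb{RP}^{d-1}$. This space is orientable because $d$ is even. The first coordinate plus $\mathrm i$ times the second is a transverse section, and its zero set is $\mathbb{RP}^{d-3}$.

Projective subspaces minimize volume in their homology class modulo two (Berger, 1972). Indeed, a cycle in this class meets almost every projective plane, and Crofton's formula applies. So $V=\operatorname{vol}\mathbb{RP}^{d-3}=\frac{d-2}{2\pi}\operatorname{vol}\mathbb{RP}^{d-1}$. For odd $U_\eta$, in our normalized norms, this reads
$$\|\nabla U_\eta\|^2+\frac{\|1-|U_\eta|^2\|^2}{2\eta^2}\ge(d-2-o(1))\log\frac1\eta.\tag{5}$$

Let $P_w$ be the heat semigroup on $\mathbb S$ at a complex time $w$ with $\operatorname{Re}w\ge0$. It multiplies spherical harmonics of degree $j$ by $e^{-wj(j+d-2)}$.

**Lemma B.4 (Sharp Loss).** *Fix $B\ge1$ and $0<\gamma<d-2$. Let $t>0$ be small enough, and put $\theta=1/\log(1/t)$. For all $w$ with $\operatorname{Re}w=t$ and $|w|\le Bt$, and all odd $\phi,\psi\in L^2$,*
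$$|\langle P_w\phi,\psi\rangle|^2\le\Big(1-\gamma t\log\frac1t\Big)\Big((1-\theta)\|\phi\|^2\|\psi\|^2+\theta\|\phi\psi\|^2\Big).$$

**Proof.** Constants may depend on $B$ and $d$. Suppose that the inequality fails along a sequence $t\to0$. Normalize so that $\|\phi\|=\|\psi\|=1$ and $\langle P_w\phi,\psi\rangle\ge0$. Put
$$\alpha=1-\langle P_w\phi,\psi\rangle^2,\qquad\delta=\gamma t\log(1/t),\qquad s=|\phi\psi|,\qquad U=P_t\phi.$$
The failure of the inequality means that
$$1-\alpha>(1-\delta)(1-\theta+\theta\|s\|^2).\tag{6}$$

*Step 1: consequences of the spectral expansion.* Since $\|U\|=\|P_w\phi\|$, we have $1-\|U\|^2\le\alpha$. For every eigenvalue $\lambda\ge0$,
$$|1-e^{-w\lambda}|^2+|1-e^{-t\lambda}|^2\le C(1-e^{-2t\lambda}),\qquad2t\lambda e^{-2t\lambda}\le1-e^{-2t\lambda}.$$
Expanding $\phi$ in spherical harmonics gives
$$\|P_w\phi-\phi\|^2+\|U-\phi\|^2\le C\alpha,\qquad\|\nabla U\|^2\le\frac\alpha{2t}.$$
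Also $\|P_w\phi-\psi\|^2\le2\alpha$. Hence $\|\phi-\psi\|^2\le C\alpha$, and
$$\|s\|\ge\int s\ge\operatorname{Re}\langle\phi,\psi\rangle\ge1-C\alpha.$$

*Step 2: the gradient is small.* Inserting the last bound into (6) gives $\alpha\le\delta+C\theta\alpha$. Therefore $\alpha\le(1+o(1))\delta$, and
$$\|\nabla U\|^2\le(\gamma/2+o(1))\log(1/t).\tag{7}$$

*Step 3: the modulus is nearly constant.* Let $\eta^2=t\log^2(1/t)$. Inequality (6) also gives $\|s\|^2\le1+2\delta/\theta$. Hence
$$\|s-1\|^2=\|s\|^2-2\int s+1=\mathcal O(\eta^2).$$
Since $\sqrt s$ lies between $|\phi|$ and $|\psi|$, we have the pointwise bound
$$\big||\phi|-1\big|\le|\phi-\psi|+|s-1|.$$
Together with Step 1, this shows that $\||U|-1\|^2=\mathcal O(\eta^2)$.

*Step 4: contradiction.* Project the values of $U$ onto the closed unit disc. The result $U_\eta$ is odd and still satisfies (7). Moreover $\|1-|U_\eta|^2\|^2=\mathcal O(\eta^2)$. Since $\log(1/\eta)=(\frac12-o(1))\log(1/t)$, inequality (5) forces $\gamma\ge d-2$. This contradicts the choice of $\gamma$. ∎

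### B.4 Lower Bound

Let $\kappa=\frac{d-2}{2(d-1)}$ and $\mu>0$. Suppose that, along a sequence $p\to\infty$, there are features with bias at most $\epsilon$ and second moment $M\le p^{2\kappa\mu}$. It suffices to show that $\mu\ge\pi L/2$.

**An analytic function.** For $\operatorname{Re}z\ge0$, define
$$f_p(z)=\mathbb E\prod_{i=1}^p\big\langle P_{z/((d-1)p)}\,\phi_i,\ \psi_i\big\rangle.\tag{8}$$
Averaging $\mathbb E|Z|^2$ over independent uniform inputs gives $\mathbb E\prod_i\|\phi_i\|^2\|\psi_i\|^2\le M$. Realizations in which this product is zero contribute nothing, and in almost all others every factor is in $L^2$. So $f_p$ is analytic in the right half-plane, continuous up to its boundary, and bounded by $\sqrt M$.

For real $z>0$, the value $f_p(z)$ is the average of $\mathbb EZ$ over independent pairs $(x_i,y_i)$ drawn from the heat kernel. Under this law, $k$ has mean $e^{-z}$. Therefore
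$$|f_p(z)-e^{-z}|\le\epsilon\qquad(z>0).\tag{9}$$

Next, apply Lemma B.4 to each factor in (8). The second bracket in that lemma is the mean of $|\phi(X)\psi(Y)|^2$ when the uniform points $X,Y$ are equal with probability $\theta$ and independent otherwise. So the product of these brackets has expectation at most $M$. Since $\gamma<d-2$ is arbitrary, Cauchy–Schwarz gives
$$|f_p(z)|\le\sqrt M\,p^{-\kappa\operatorname{Re}z+o(1)}.$$
This holds uniformly on compact subsets of the open half-plane. The bound $|f_p|\le\sqrt M$ near the imaginary axis extends it to compact subsets of the closed half-plane.

**The maximum principle.** Consider the subharmonic function
$$u_p(z)=\frac{\log|f_p(z)|}{\kappa\log p}+\operatorname{Re}z,$$
and fix $0<z_1<z_2<L$. We have just shown that $u_p\le\mu+o(1)$ on compact sets. By (9), $u_p(z)\le z+o(1)$ on $(0,z_1]$. Also $u_p(z_2)\to z_2$, because $e^{-z_2}>\epsilon$.

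On the slit half-plane $\Omega=\{\operatorname{Re}z>0\}\setminus(0,z_1]$, define, with principal branches,
$$R(z)=\operatorname{Re}\Big[z-z\sqrt{1-z_1^2/z^2}+\frac{2\mu}\pi\arccos\frac{z_1}z\Big].$$
This function is bounded and harmonic. Its boundary values are $z$ on the slit and $\mu$ on the imaginary axis away from zero. It tends to $\mu$ at infinity.

Apply the maximum principle to $u_p-R$ on $\Omega\cap\{|z|<r\}$. The boundary point zero can be ignored because the function is bounded above. Letting $p\to\infty$ and then $r\to\infty$ gives $z_2\le R(z_2)$. With $z_1=z_2\cos\beta$, this says
$$z_2\sin\beta\le\frac{2\mu}\pi\,\beta.$$
Letting $\beta\downarrow0$ and then $z_2\uparrow L$ yields $\mu\ge\pi L/2$.

This proves the lower bound for each even $d\ge4$. Letting $d\to\infty$ completes the proof of Theorem 3.2. ∎

## C PROOF OF PROPOSITION 3.3

**The factors are nearly linear.** Let $N=\prod_i\|\phi_i\|^2$. Averaging the bias bound over $x=y$ gives $|\mathbb EN-1|\le\epsilon$. Let $\eta_i$ be the fraction of $\|\phi_i\|^2$ that is orthogonal to the linear functions, and let $\bar\eta$ be the average of the $\eta_i$.

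Take $z=1$ in (8). The heat operator multiplies linear functions by $e^{-1/p}$, and higher odd harmonics by at most $e^{-3/p}$. Since $p(1-e^{-2/p})\ge0.86$, inequality (9), which holds for all $d$ and both fields, gives
$$e^{-1}-\epsilon\le e^{-1}\,\mathbb E\big[Ne^{-0.86\bar\eta}\big]\le e^{-1}\,\mathbb E\big[N(1-\bar\eta/2)\big].$$
Hence $\mathbb E[N\bar\eta]\le8\epsilon\le11\epsilon\,\mathbb EN$.

**Nearly linear functions have a large fourth moment.** Let $g(x)=w^\top x$ with $\|g\|=1$. The moments of the sphere give
$$\|g\|_4^4=\frac d{d+2}\Big(2+\frac{|w^\top w|^2}{|w|^4}\Big)\ge\beta_{\mathbb F},\qquad\|g\|_6^6\le15.$$
Suppose that $\|\phi\|=1$ and that $\phi$ has nonlinear fraction $\eta$. Then $\|\phi-g\|^2\le2\eta$ for some such $g$. By Hölder's inequality,
$$\|\phi\|_4\|g\|_4^3\ge|\langle\phi,|g|^2g\rangle|\ge\|g\|_4^4-\sqrt{30\eta}.$$
Together with $\|\phi\|_4\ge1$, this gives $\|\phi\|_4^4\ge\beta_{\mathbb F}e^{-C\sqrt\eta}$.

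**Conclusion.** Averaging over $x=y$, the second moment is at least
$$\mathbb E\prod_i\|\phi_i\|_4^4\ge\beta_{\mathbb F}^p\Big(\mathbb E\big[Ne^{-Cp\sqrt{\bar\eta}/2}\big]\Big)^2\ge\beta_{\mathbb F}^p\,(\mathbb EN)^2\,e^{-Cp\sqrt{11\epsilon}}.$$
The last step is Jensen's inequality under the measure tilted by $N$. ∎
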